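# The Description Complexity of Manifolds of Given Reach

Claude

*Autonomous unpublished manuscript*

**Abstract** Fix d ≥ 3 and consider closed d-manifolds in R^k, k > d, with reach at least 1, diameter at most D and volume at most V. For C ≤ V ≤ (cD)^k, we show that the logarithm of the number of topological types is comparable to V min{k, log V}. All constants depend only on d. If only the diameter is bounded, this logarithm is ((1+o(1)) Δ_k^{1/k} D/2)^k as k and D tend to infinity, where Δ_k is the optimal sphere packing density. The lower bounds hold already for rational cohomology algebras of aspherical manifolds.

**Keywords** Description complexity · Reach · Topological inference · Sphere packing · Graph manifold

**Mathematics Subject Classification** 57R19 · 53C23 · 52C17

A procedure that infers a manifold from data must eventually name its answer. The logarithm of the number of possible answers is therefore a lower bound for its cost, whatever the algorithm. To make this number finite, one bounds the size of the manifold and its reach, the largest τ such that every point at distance less than τ from the manifold has a unique nearest point on it.

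Weinberger [18, Propositions 1.2 and 1.3] showed that, for d ≥ 3, the number of types of d-manifolds of reach 1 and diameter at most D in R^k grows like exp(D^k). There k is fixed, the constants depend on k in an unspecified way, and the base of the exponential is mentioned as a place for improvement. He also observed that in terms of the volume V the growth is only exp(O(V)). By contrast, hyperbolic manifolds of dimension at least 4, with no embedding prescribed, number exp(Θ(V log V)) [4]; see [2] for variable curvature. Explicit upper bounds for embedded manifolds appear in [6, 13], and a volume bound with base 18R, for manifolds of reach 1 in a ball of radius R, appears in [1, Proposition B.5].

For data, k is typically the large parameter, so the dependence on k matters. To our knowledge it has not been determined before. We find the order of the logarithm of the count uniformly in k, in every positive codimension, and we identify the base asymptotically. It is given by the sphere packing problem.

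Several ingredients are borrowed. Encoding a graph in the pieces of a 3-manifold and multiplying by a torus is the strategy of [18]. Our 3-manifolds are boundaries of plumbings, whose cohomology rings are computed in general in [5]. Routing edges through intermediate points goes back to Kolmogorov and Barzdin [14] and Valiant [17]; see also [10]. The upper bound uses nets, as in the usual finiteness theorems. The main new points are a construction whose constants do not depend on k, and a way of stacking copies of it over an optimal packing and then connecting them without reducing the reach.

Section 1 contains the statements, Sect. 2 the proofs, and Sect. 3 some consequences and open questions.

## 1 Statement of Results

Let N(k,D,V) be the number of diffeomorphism types of closed connected smooth d-manifolds in R^k with reach at least 1, Euclidean diameter at most D and volume at most V. Let N\*(k,D,V) be the same count without connectedness. We omit V when the volume is unrestricted. **The positive constants c, C, and those implicit in O(·), depend only on d.** They may change from line to line.

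### 1.1 Problem 1: Volume and Ambient Dimension

**Theorem 1.1** *Let d ≥ 3, k ≥ d+1 and C ≤ V ≤ (cD)^k. Then*

$$cV\min\{k,\log V\}\le \log N(k,D,V)\le\log N^*(k,D,V)\le CV\min\{k,\log V\}.$$

*The upper bound holds for all V ≥ C and all D.*

Thus the exp(V) regime of embedded manifolds passes into the exp(V log V) regime of abstract ones when k is of order log V.

### 1.2 Problem 2: The Base of the Exponential

Let Δ_k be the largest fraction of R^k that can be covered by a packing of unit balls.

**Theorem 1.2** *Let d ≥ 3, k ≥ d+1 and D ≥ C.*

(a) $\displaystyle \log\log N(k,D)=\log\big(\Delta_k(D/2)^k\big)+O\Big(\log k+k\,\frac{\log\log D}{\log D}\Big).$

(b) $\displaystyle \log\log N^*(k,D)=\log\big(\Delta_k(D/2)^k\big)+O\Big(\log^2 k+\frac kD\Big).$

(c) *For each k,*

$$c\,k^{-(d+1)/2}\Delta_k\le\liminf_{D\to\infty}\frac{\log N(k,D)}{(D/2)^k}\le\limsup_{D\to\infty}\frac{\log N^*(k,D)}{(D/2)^k}\le Ck\,\Delta_k .$$

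In particular, (log N(k,D))^{1/k} is asymptotic to Δ_k^{1/k}D/2 as k and D tend to infinity, at any relative rate.

We shall see that the volume never exceeds CΔ_k(D/2+2)^k. In high dimensions, Theorem 1.1 extends almost to this ceiling.

**Theorem 1.3** *Let d ≥ 3 and 0 < ε < 1. There are c_ε, C_ε > 0, depending on d and ε, such that if k, D ≥ C_ε and C ≤ V ≤ Δ_k((1−ε)D/2)^k, then log N(k,D,V) ≥ c_ε V min{k, log V}.*

**Remark 1.4** The lower bounds above are proved by counting the rational cohomology algebras of manifolds with aspherical components. Hence these theorems also hold for homeomorphism types and homotopy types and, in the connected case, for fundamental groups.

### 1.3 Problem 3: Surfaces

For d = 2, the growth rates in [18] are D^k for connected surfaces and exp(D^{k/2}) for all surfaces. The same base appears here.

**Theorem 1.5** *Let d = 2, k ≥ 3 and D ≥ C. Then both log N(k,D) and 2 log log N\*(k,D) equal the right-hand side of Theorem 1.2(a).*

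## 2 Proofs

Write B^j(r) for the closed ball of radius r about the origin of R^j, and ω_j for the volume of B^j(1). A set is *r-separated* if its distinct points are at distance at least r. We use three standard facts.

**(F1)** An r-separated subset of B^j(R) has at most (1+2R/r)^j points. A maximal one has at least (R/r)^j points, and can be listed so that consecutive points are within 6r. For the last claim, the graph joining points within 2r is connected. By Sekanina's theorem [16], the vertices of a finite connected graph can be listed with consecutive ones at graph distance at most 3.

**(F2)** A closed submanifold M has reach at least τ if and only if

$$\operatorname{dist}(y-x,T_xM)\le |y-x|^2/(2\tau)\quad\text{for all }x,y\in M$$

[7, Theorem 4.18]. The inequality is automatic when |y−x| ≥ 2τ.

**(F3)** Suppose M has reach at least 1 and d ≥ 2. Its second fundamental form is bounded by 1 [15, Proposition 6.1], so its sectional curvatures lie in [−2,1]. Closed geodesics have length at least 2π by Fenchel's theorem, so the injectivity radius is at least π by Klingenberg's lemma. Also d_M(x,y) ≤ 2 arcsin(|x−y|/2) whenever |x−y| < 2, where d_M is the intrinsic distance [3].

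### 2.1 Volume and Ambient Dimension

#### The upper bound

A (λ,ε)-quasi-isometry is a map f with ε-dense image such that

$$\lambda^{-1}d(x,y)-\varepsilon<d(fx,fy)<\lambda d(x,y)+\varepsilon .$$

We use the following case of [8, Proposition 1.7], a version of [9, Theorem 8.19]. *There is κ = κ(d) > 0 such that two closed connected Riemannian d-manifolds with |sec| ≤ 2 and injectivity radius at least π are diffeomorphic whenever there are (1+κ,κ)-quasi-isometries between them in both directions.*

Fix η₀ = min{κ,1}/20. Let M be connected with reach at least 1, and let S ⊂ M be a maximal η₀-separated set for d_M. Join two points of S when their distance is at most 1. Weight this edge by the distance, rounded up to a multiple of η₀. The resulting path metric satisfies

$$d_M\le d_S\le(1+6\eta_0)d_M+3\eta_0\quad\text{on }S.$$

To see the second inequality, cut a minimizing geodesic of length L into at most 2L+1 arcs of length at most 1/2, and move the division points to nearest points of S. Each arc gains at most 3η₀.

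Manifolds with isomorphic weighted graphs are therefore (1+6η₀,10η₀)-quasi-isometric, and so diffeomorphic. By volume comparison, the graph has n ≤ C vol M vertices and degrees at most C. There are at most C possible weights. This leaves at most (Cn)^{Cn} graphs on n vertices.

For a second estimate, fix a maximal (η₀/4)-separated set Z ⊂ R^k containing 0, and translate M so that 0 ∈ S. By (F3), S is (η₀/2)-separated in R^k. Sending each point of S to a nearest point of Z is thus injective, and edges go to pairs at distance at most 2. Each point of Z has at most C^k points of Z within distance 2. Explore the graph breadth first from 0, recording at each vertex its neighbors and the weights. There are at most C^{kn} possible records.

So at most exp(Cn min{k, log(n+1)}) connected types have a net of size n. For a disconnected manifold, the net sizes of the components form a sequence of positive integers with sum at most CV. There are at most 2^{CV} such sequences. Multiplying the bounds for the components proves the upper bound in Theorem 1.1.

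#### Manifolds that remember a graph

**Lemma 2.1** *Let G be a finite connected simple graph with two disjoint edges. Let W be an oriented plumbing of disc bundles over closed oriented surfaces Σ_v of genus two, one for each vertex, with two plumbing points for each edge. Suppose the intersection form of W vanishes. Then M = ∂W × T^{d−3} is connected and aspherical, and the graded algebra H\*(M;Q) determines G.*

*Proof* The manifold ∂W is a connected union of products (punctured surface) × S¹ glued along incompressible tori, so it is aspherical.

Use rational coefficients. Put H = H¹(∂W), and let μ be the triple cup product on H. Since W retracts to the 2-complex ⋃Σ_v and its intersection form vanishes, there is an exact sequence

$$0\to H^1(W)\to H\to H^2(W,\partial W)\cong H_2(W)\to0 .$$

Let K ⊂ H be the image of H¹(W), and choose t_v ∈ H mapping to [Σ_v]. If f_w is the circle fiber over Σ_w, then K vanishes on f_w and t_v(f_w) = ±δ_{vw}. For y,z ∈ K we have

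$$\mu(y,z,K)=0,\qquad \mu(y,z,t_v)=\pm\langle yz,[\Sigma_v]\rangle. \tag{1}$$

Restriction K → ⊕H¹(Σ_v) is onto. Its kernel K₀ is spanned by the classes dual to the plumbing tori. The space K is spanned by K₀ and the classes dual to tori lying over simple closed curves in the Σ_v. If x_T is dual to a torus T, then

$$\mu(x_T,y,z)=\pm\langle yz,[T]\rangle\qquad(y,z\in H). \tag{2}$$

We first recover G from μ. By (2), the skew form μ(x_T,·,·) has rank at most 2. If x ≡ Σλ_v t_v mod K, then by (1) the restriction of μ(x,·,·) to K has rank 4·#{v : λ_v ≠ 0}. Hence K is the span of all x for which μ(x,·,·) has rank at most 2. The nonzero elements of the lines Qt_v ⊂ H/K are exactly those whose form on K has rank 4. This recovers the vertices.

By (1), K₀ = {x ∈ K : μ(x,K,H) = 0}. The first homology of a plumbing torus T over the edge vw is spanned by f_v and f_w. So (2) shows that μ(x_T,t_u,t_{u'}) ≠ 0 exactly when {u,u'} = {v,w}. Thus u and u' are adjacent exactly when μ(K₀,t_u,t_{u'}) ≠ 0. This recovers the edges.

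It remains to locate H inside H¹(M) = H ⊕ H¹(T^{d−3}). Call x ∈ H¹(M) *special* if xy = 0 for some y ∈ H¹(M) with x,y linearly independent. If x ∉ H, then x can be taken as one of the free exterior generators over H\*(∂W), so x is not special.

On the other hand, (2) and Poincaré duality show that the class x_T of a plumbing torus over vw annihilates K, and annihilates t_u for u ≠ v,w. Two such classes over different edges are independent, as one sees by evaluating on loops through the two plumbing points of each edge. Since G has two disjoint edges, every t_u and every nonzero element of K is special. So H is the span of the special classes. The product Λ³H → H³(M) then gives μ up to a nonzero scalar, which suffices for the argument above. ∎

#### Routing

**Lemma 2.2** *For each Λ ≥ 1 there are η ∈ (0,1/2] and β > 0, depending only on Λ, with the following property. Let l ≥ 2, and let (u_i) and (v_i) be finite 1-separated families in R^l with |u_i−v_i| ≤ Λ. Then there are smooth curves γ_i : R → R^l, equal to u_i for t ≤ 1/3 and to v_i for t ≥ 2/3, such that*

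$$|\gamma_i-u_i|\le\Lambda,\qquad|\gamma_i'|,|\gamma_i''|\le\beta,\qquad|\gamma_i(t)-\gamma_j(t)|\ge\eta\quad(i\ne j).$$

*Proof* We choose points z_i in the unit ball about u_i, one at a time. The curve γ_i runs straight from u_i to z_i and then straight to v_i. All curves use the same smooth time parametrization, which stops at the intermediate point. Only the separation needs proof.

Suppose γ_i and an earlier γ_j come within η. Put w = z_i−z_j. Then |(1−λ)a+λw| < η for some λ ∈ [0,1], where a is u_i−u_j or v_i−v_j. Since |a| ≥ 1 and |w−a| ≤ 4Λ, we have λ ≥ 1/(8Λ). Hence w is within 8Λη of the line Ra. So each j excludes for z_i the 8Λη-neighborhoods of two lines.

Only indices with |u_i−u_j| ≤ 2Λ+1 matter, and there are at most (4Λ+3)^l of them. The δ-neighborhood of a line occupies at most the fraction 2ω_{l−1}δ^{l−1}/ω_l ≤ lδ^{l−1} of a unit ball. The total excluded fraction is therefore at most

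$$2l(4\Lambda+3)^l(8\Lambda\eta)^{l-1}.$$

If η is small in terms of Λ, this is less than 1 for every l ≥ 2. ∎

#### The construction

The next proposition gives all of our lower bounds. It places one "sheet" over each of J points. Theorem 1.1 needs only one sheet.

**Proposition 2.3** *Let d ≥ 3. There are constants C₀ ≥ 8 and C₁, C₂ ≥ 1, depending only on d, with the following property. Let d+1 ≤ m ≤ k and ρ ≥ C₀, and let n be an integer with C₀ ≤ n ≤ ρ^m. Let p₁,…,p_J be a 2-separated sequence in B^{k−m}(r) with |p_i−p_{i+1}| ≤ 12. If J > 1, assume also that*

$$n=\lfloor\rho^m\rfloor,\qquad\rho^{m-1}\ge27^k. \tag{3}$$

*Then B^m(C₁ρ) × B^{k−m}(r) contains closed connected aspherical d-manifolds, of reach at least 1 and volume at most C₂Jn, with at least*

$$\exp\big(cJn\min\{m,\log n\}\big)$$

*nonisomorphic rational cohomology algebras.*

*Proof* Write R^k = R × R^{m−1} × R^{k−m}, and call the first coordinate t the height. We build manifolds of reach at least τ = τ(d) over the points τp_i, and dilate by 1/τ at the end.

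*Step 1: Sites.* Let A be a large absolute integer, fixed in Step 2. Take a maximal 20A-separated set Y ⊂ B^{m−1}(20ρ), listed with steps at most 120A. Then |Y| ≥ (ρ/A)^{m−1}. Put

$$q=\min\{\lfloor n/2\rfloor,A^{m-1}\},\qquad s=\min\{\lfloor n/(2q)\rfloor,|Y|\},\qquad h=\lfloor n/(sq)\rfloor .$$

Choose a 5-separated set Q ⊂ B^{m−1}(5A) with q points. Let X be the union of the *clusters* y+Q, where y runs over the first s points of Y. Then X is 5-separated. Listed cluster by cluster as x₁,x₂,…, it has steps at most 130A.

If s = ⌊n/(2q)⌋, then sq ≥ n/4. Otherwise s = |Y| and q = A^{m−1}, so sq ≥ ρ^{m−1}. In both cases

$$2\le h\le\rho,\qquad n/2\le h|X|\le n.$$

Under (3), both cases give |X| ≥ ρ^{m−1} ≥ 27^k.

*Step 2: Graphs.* A sheet has vertex set X × {0,…,h−1}, the second coordinate being the *level*. It always contains the edges (x,j)—(x,j+1) and (x_i,0)—(x_{i+1},1), which make it connected. For each j < h−1, choose a permutation π_j of X preserving every cluster, and add the edges (x,j)—(π_jx,j+1) that are not already present. Every vertex has at most three neighbors above it and three below it.

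Take J sheets, with independent choices of permutations. If J > 1, assign sites x(i) ∈ X so that

$$x(i)\ne x(i')\quad\text{whenever } i\ne i' \text{ and }|p_i-p_{i'}|\le26. \tag{4}$$

This can be done greedily, because a ball of radius 26 contains at most 27^k ≤ |X| of the p_i. For each i < J, add to sheet i a vertex w_i = (x(i),h). Join it to the vertex (x(i),h−1) of sheet i and to the vertex (x(i),h−1) of sheet i+1. Call these two edges the *i-th bridge*.

The resulting graph G is simple and connected. It has ν ≤ 2Jn vertices, and its degrees are at most 6. There are

$$(q!)^{Js(h-1)}\ge(q/e)^{Jn/4}$$

choices of permutations. Each labeled graph arises from at most 3^{Jn} of them.

All these labeled graphs contain one fixed spanning tree. This tree embeds in a given graph of degree at most 6 in at most ν6^ν ≤ 12^ν ways. So each isomorphism class contains at most 12^ν of our labeled graphs, and the number of classes is at least

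$$(q/e)^{Jn/4}\,432^{-Jn}.$$

Take A and C₀ so large that q exceeds a suitable absolute constant. The number of classes is then at least q^{Jn/8}, and log q ≥ c min{m, log n}.

*Step 3: Blocks.* Let η and β come from Lemma 2.2 with Λ = 130A+2. Fix a unit vector e ∈ R³, and call the points −e, 0, e *ports*. Choose a round circle O ⊂ R³ and a solid torus neighborhood U of it, both in the interior of B³(η/4).

For each pair of sets of ports I⁻, I⁺, choose the following surfaces in [−1/3,1/3] × int B³(2):

- a connected oriented embedded surface of genus two, with boundary circles {1/3} × (a+O) for a ∈ I⁺;
- disjoint embedded discs with boundary circles {−1/3} × (a+O) for a ∈ I⁻, each meeting the genus two surface transversally in exactly two points.

To obtain these, start with disjoint surfaces and perform one finger move on each disc. Arrange that near the region |t| ≥ 1/4 their union consists of vertical cylinders over the boundary circles. Take a smooth regular neighborhood which there consists of the cylinders over the sets a+U. Its frontier is a hypersurface, which we call a *block*.

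If d > 3, apply the following operation d−3 times: add a coordinate, and replace the hypersurface by the boundary of a thin tube around it. Use the same radii for all blocks. Each operation multiplies the block by S¹, compatibly with its vertical ends.

We obtain finitely many compact blocks in [−1/3,1/3] × B^d(2). For |t| ≥ 1/4 they are vertical cylinders over translates a+F of one torus F ⊂ B^d(η/4). We regard R^d as a subspace of R^{m−1}.

*Step 4: Assembly.* At each vertex of G, assign distinct ports to the upward edges, and distinct ports to the downward edges. For a bridge, use port 0 at both ends of the edge within sheet i, and port e at both ends of the other edge. For the vertex (x,j) of sheet i, translate the corresponding block by (j,x,τp_i).

Consider the edges between levels j and j+1 of sheet i, other than bridges. Their lower endpoints x+a are 1-separated, as are their upper endpoints, and their displacements are at most Λ. Lemma 2.2 supplies curves γ. We realize each edge by the *tube*

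$$\{(j+t,\ \gamma(t)+f,\ \tau p_i):\ 1/4\le t\le3/4,\ f\in F\}.$$

The first edge of the i-th bridge is a vertical tube. The second is

$$\{(h-1+t,\ x(i)+e+f,\ \tau p(t)):\ 1/4\le t\le3/4,\ f\in F\},$$

where p(t) moves along the segment from p_{i+1} to p_i during 1/3 ≤ t ≤ 2/3. We shall have 12τ ≤ 1. After enlarging β by an absolute amount, we may thus assume that it bounds the first two derivatives of τp as well.

Let M be the union of the blocks and tubes.

*Step 5: Reach.* Say that a submanifold is *b-flat* if the distance from y−x to its tangent space at x is at most b|y−x|², for all its points x,y. By compactness, the blocks and the cylinder R × F are b-flat for some b = b(d).

Each tube is the image of a piece of this cylinder under a shear Φ(t,y) = (t,y+g(t)) with |g'|,|g''| ≤ β. Both Φ and its inverse are (1+β)-Lipschitz, and

$$|\Phi(y)-\Phi(x)-d\Phi_x(y-x)|\le\beta|y-x|^2/2 .$$

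So all blocks and tubes are b'-flat, with b' = (1+β)²((1+β)b+β/2). Now fix

$$2\tau=\min\{1/20,\ 1/b',\ \eta/(2+2\beta)\}.$$

Two points of M at distance less than 2τ lie together in a slab |t−j| ≤ 1/3 or in a slab j+1/4 ≤ t ≤ j+3/4. In a slab of the first kind M consists of blocks, and in one of the second kind it consists of tubes. We claim that distinct pieces in one slab are at least 2τ apart.

- Blocks, or non-bridge tubes, in different sheets are 2τ apart in the last factor.
- Blocks in the same sheet are at least 1 apart, because X is 5-separated.
- Non-bridge tubes in the same sheet are at least η/2 apart at equal heights. They are therefore at least η/(2+2β) apart.
- The slab between levels h−1 and h contains only bridge tubes. Two with different sites or different ports are at least 1/2 apart. Otherwise they belong to bridges i ≠ i' with x(i) = x(i'). By (4), their last coordinates differ by more than (26−12−12)τ = 2τ.

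This proves the claim. Hence M is a closed embedded manifold, and (F2) shows that its reach is at least τ.

Each piece has volume at most C. The first m coordinates of M lie in B^m(Cρ), and the remaining ones lie in the convex hull of the τp_i. Dilating by 1/τ gives the asserted reach, volume and location.

*Step 6: Topology.* Glue the four-dimensional neighborhoods of Step 3 abstractly, joining them by a copy of [1/4,3/4] × U along each edge. The genus two surface at v is extended along its upward edges and capped by discs in the adjacent blocks. It becomes a closed oriented surface Σ_v. Two such surfaces meet in two points if their vertices are adjacent, and are disjoint otherwise. The glued neighborhood is thus a plumbing W, and M ≅ ∂W × T^{d−3}.

The plumbing lies in the oriented 4-manifold obtained by joining the boxes [−1/3,1/3] × B³(2) with a 1-handle for each edge. That manifold is homotopy equivalent to G, so its second homology vanishes. Hence the intersection form of W vanishes. By Lemma 2.1, M is connected and aspherical, and its cohomology algebra determines G. The count in Step 2 completes the proof. ∎

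To obtain the lower bound in Theorem 1.1, take m = k, J = 1, ρ = D/(2C₁) and n = ⌊V/C₂⌋. The hypothesis C ≤ V ≤ (cD)^k, with suitable constants, gives ρ ≥ C₀ and C₀ ≤ n ≤ ρ^k. ∎

### 2.2 The Base of the Exponential

We need two comparisons between finite and infinite packings. Both are averaging arguments of a classical kind. Recall that Δ_k/ω_k is the largest number of points per unit volume in a 2-separated subset of R^k.

**Lemma 2.4**

(a) *A 2-separated subset of R^k of diameter at most D has at most Δ_k(D/2+2)^k points.*

(b) *If 1 ≤ m < k and R > 0, then B^{k−m}(R√(1−m/k)) contains a 2-separated set with at least 6^{−m}Δ_kR^{k−m} points.*

*Proof* (a) Let Y be the set, and let Ω be its open 2-neighborhood. In a large flat torus, take a 2-separated set Z of maximum cardinality. Replacing Z ∩ (Ω+x) by Y+x preserves separation, so |Y| ≤ |Z ∩ (Ω+x)| for every x. Averaging over x gives |Y| ≤ (Δ_k/ω_k) vol Ω. The isodiametric inequality gives vol Ω ≤ ω_k(D/2+2)^k.

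(b) Put α = m/k. Some translate of an optimal packing has at least

$$\frac{\Delta_k}{\omega_k}\,\omega_m\,\omega_{k-m}\,\alpha^{m/2}(1-\alpha)^{k-m}R^{k-m}$$

centers in B^m(√α) × B^{k−m}((1−α)R). Their projections to the second factor are 2√(1−α)-separated. Dilate these by (1−α)^{−1/2} to get the required set.

To estimate its size, use ω_m ≥ (2/√m)^m and (1−α)^{k−m} ≥ e^{−m}. Also ω_{j−1}/ω_j ≥ √(j/2π), which gives ω_{k−m}/ω_k ≥ (k/2πe)^{m/2}. The coefficient of Δ_kR^{k−m} is therefore at least (2/(e√(2πe)))^m > 6^{−m}. ∎

*Upper bounds in Theorem 1.2.* Let M have reach at least 1 and diameter at most D. Take a maximal subset of M that is 2-separated in R^k. By (F3), the intrinsic balls of radius π about its points cover M, and each has volume at most C. Lemma 2.4(a) gives

$$\operatorname{vol}M\le C\Delta_k(D/2+2)^k. \tag{5}$$

By Theorem 1.1,

$$\log N^*(k,D)\le Ck\,\Delta_k(D/2+2)^k.$$

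This implies the upper bounds in (a), (b) and (c).

*Lower bounds in (a) and (c).* If k = d+1, these follow from Theorem 1.1. Otherwise let R = D/2, choose d+1 ≤ m < k, and put

$$\rho=\frac{R\sqrt{m/k}}{C_1},\qquad r=R\sqrt{1-m/k},\qquad n=\lfloor\rho^m\rfloor .$$

Then B^m(C₁ρ) × B^{k−m}(r) ⊂ B^k(R). Extend the set of Lemma 2.4(b) to a maximal 2-separated subset of B^{k−m}(r). By (F1) it can be listed as p₁,…,p_J with steps at most 12. Provided ρ ≥ 1, we have

$$Jn\ge\Delta_kR^k\,(c_1m/k)^{m/2},\qquad c_1=(12C_1)^{-2}. \tag{6}$$

If moreover ρ ≥ C₀ and ρ^{m−1} ≥ 27^k, then Proposition 2.3 gives log N(k,D) ≥ cJn.

Take

$$m=\max\{d+1,\ \lceil8k/\log D\rceil+1\}.$$

For D ≥ C we have m < k. Since m/k ≥ 1/log D, we also have ρ ≥ √D ≥ C₀. Therefore ρ^{m−1} ≥ e^{4k} ≥ 27^k, as required.

The logarithmic loss in (6) is (m/2) log(k/(c₁m)). If m = d+1, this is O(log k). Otherwise 8k/log D ≤ m ≤ 16k/log D, and the loss is O(k log log D/log D). This proves (a). For fixed k and large D we have m = d+1, and (6) proves (c).

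*Lower bound in (b).* No bridges are needed here, so m can be smaller. Put m = d+1+⌈log k⌉. If m ≥ k, then k is bounded in terms of d and Theorem 1.1 suffices. Otherwise let b ≥ max{C₀,e²} be a large constant, and put

$$R=D/2-C_1b,\qquad\rho=b+R\sqrt{m/k}/C_1 .$$

For D ≥ C we have R ≥ D/4 ≥ log D. The product B^m(C₁ρ) × B^{k−m}(R√(1−m/k)) lies in B^k(D/2).

Lemma 2.4(b) gives a 2-separated set of J points in the second factor, where 6^{−m}Δ_kR^{k−m} ≤ J ≤ D^k. Proposition 2.3, applied in R^m with one sheet, gives L ≥ exp(cρ^m) connected manifolds in B^m(C₁ρ) with distinct cohomology algebras. Place any one of them over each of the J points. By (F2), the union has reach at least 1.

The cohomology algebra of the union determines the multiset of algebras of its components. We thus obtain at least L^J/J! ≥ (L/J)^J algebras. Now

$$\rho^m\ge b^{m-1}\frac{R}{C_1\sqrt k}\ge\frac b{C_1}\,k\log D .$$

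For b large this gives L ≥ J². Consequently

$$\log N^*(k,D)\ge\tfrac12J\log L\ge\Delta_kR^k(cm/k)^{m/2}.$$

Since m = O(log k) and R = D/2−O(1), this proves (b). ∎

*Proof of Theorem 1.3.* Choose α ∈ (0,1/4) so small that (c₁x)^{x/2} ≥ 1−ε for all x ∈ [α,2α]. Use the construction of part (a) with m = ⌈αk⌉. For k, D ≥ C_ε, the hypotheses of Proposition 2.3 hold and m/k ≤ 2α. By (6),

$$Jn\ge\Delta_k((1-\varepsilon)D/2)^k\ge V.$$

If V ≥ C₂n, keep only the first ⌊V/(C₂n)⌋ of the points p_i. Since log n ≥ m, the proposition gives log N(k,D,V) ≥ cmV ≥ cαkV. If V < C₂n, then V ≤ C₂D^{k/2} ≤ (cD)^k for large D, and Theorem 1.1 applies. ∎

### 2.3 Surfaces

Estimate (5) holds also for d = 2. Let V denote its right-hand side. By (F3) and Gauss–Bonnet, each component of an admissible surface has area at least c, and its Euler characteristic satisfies |χ| ≤ area/π. So there are O(V) connected types.

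Give a component the weight 3−χ. There are at most two types of each weight, and the total weight is O(V). The partition asymptotics of [11] then bound the number of all types by exp(O(√V)). This gives the upper bounds.

For the lower bounds, use Steps 1, 2, 4 and 5 of Proposition 2.3 with m ≥ 3. Let F be a small circle. Let the blocks be connected orientable surfaces of genus zero or one, with vertical ends at the chosen ports. Those steps use only the size and vertical ends of the blocks, and they apply equally to any subgraph of G.

Choose the parameters as in the proof of Theorem 1.2(a), using one sheet if k = 3. A spanning tree of G has ν ≥ Jn/2 vertices and degrees at most 6. By (6) and the estimate following it, log ν is at least the right-hand side of Theorem 1.2(a). Choosing the genus of each block on this tree produces connected surfaces of every genus from 0 to ν.

Finally, put u = ⌊√(ν/6)⌋ and root the tree. A minimal branch with at least u vertices has at most 6u vertices. Removing such branches in turn gives u disjoint subtrees, each with at least u vertices. Give the surface over the i-th subtree genus either 0 or i. This yields 2^u distinct surfaces and proves Theorem 1.5. ∎

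## 3 Remarks

(1) The number of samples used in [15] to recover homology depends on the volume, the reach and d, and not on k. The description length of the topological type behaves differently. By Theorem 1.1, it is of order k bits per unit volume until k reaches the order of log V, and it then stops growing.

(2) Homology groups do not see this dependence. By (F3), the η₀-balls about the nets of Sect. 2.1 form a good cover. Its nerve has O(V) simplices. Hadamard's inequality then bounds the order of the torsion in homology by e^{CV}, as in [2]. There are O(x) abelian groups of order at most x, so only exp(O(V)) graded homology groups occur, for all k together. Yet in the range of Theorem 1.1, rational cohomology algebras attain the full count exp(Θ(V min{k, log V})). The extra information lies in the cup products of classes of degree one.

(3) The elementary bound Δ_k ≥ 2^{−k} and the Kabatiansky–Levenshtein bound Δ_k ≤ 2^{−(0.599+o(1))k} [12] give

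$$(1/4-o(1))D\le(\log N(k,D))^{1/k}\le(0.331+o(1))D$$

for d ≥ 3, as k, D → ∞. By Theorem 1.2, any improvement in the exponential rate for sphere packing improves this estimate, and conversely.

(4) A factor polynomial in k separates the two sides of Theorem 1.2(c). We have not shown that log N(k,D)/D^k converges for fixed k. We also do not know whether the error term in Theorem 1.2(b) holds for connected manifolds. The larger error in part (a) comes from reserving 27^k sites for the bridges.
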